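# On Region Merging: A Cube-Root Limit to Fast Sorting under Distribution-Free Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Nock bounded the error of statistical region merging under an ideal merging order, which their algorithm approximates by sorting pairs of adjacent pixels. We determine what this approximation costs in the worst case. Consider $n$ pixels with $g$ grey levels and independent, not identically distributed, noise of Hoeffding scale $\sigma$. Let the scene consist of two homogeneous halves. For contrasts up to order $\min\{g,\sigma(\ln n)^{1/3}\}$, we construct noise for which sorting puts most of both halves in one region. This happens for every threshold predicate that is valid under ideal orders. It holds for every tie-breaking rule if the quantization is fine, and for every $g\ge256$ if ties are broken in raster order. A matching upper bound, for the original predicate and $g\le n/\ln^2 n$, shows that the exponent $1/3$ is exact. We also determine, up to constants, the best error of an over-merging under an ideal order that does not depend on the noise.

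## 1. Introduction

Region merging segments an image by starting from single pixels and joining neighbouring regions that look alike. A greedy algorithm of this kind is specified by a predicate, which decides each merge, and by the order of the decisions.

Nielsen and Nock [1], building on [2], studied the two together in a model that assumes little beyond independence. Each of the $n$ pixels is a sum of $Q$ random variables and takes one of $g$ levels. The order is assumed *ideal*: the inside of each true region is examined before its boundary. With $s$ true regions and a confidence parameter $\delta'$, their error bound is

$$O\left(\sigma\sqrt{\frac{s\ln s}{n}\Big(\ln\frac1{\delta'}+g\ln n\Big)}\right),\qquad \sigma=\frac{g}{2\sqrt Q}.\tag{1}$$

An ideal order depends on the unknown scene. Their algorithm, later known as Statistical Region Merging [3], therefore examines adjacent pixels by increasing grey-level difference. This substitution is supported by experiments. We ask how far (1) can be improved, and how much of it can hold for the sorted order.

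For ideal orders fixed independently of the noise, we show that the optimal error is of order $\min\{g,\sigma\sqrt{s\ln(s/\delta)/n}\}$. Here $\delta\le1/300$ is the permitted probability of splitting a true region. The term $g\ln n$ in (1) can thus be removed, whereas no procedure can remove $\ln s$ (Theorem 1).

Our main result concerns the sorted order. On scenes made of two halves, its worst-case error is

$$\Theta\big(\min\{g,\Delta^*\}\big),\qquad \Delta^*=\sigma(\ln n)^{1/3}.$$

This error does not decay as the image grows. The lower bound (Theorem 2) applies to every threshold predicate that is valid under ideal orders. It needs $g\ge256$, and either $\sigma\ge256\sqrt n$ or raster tie-breaking. It uses noise that varies from pixel to pixel, and summands of unequal ranges. With equal ranges, fixed $g\ge\max\{256,4Q\}$ and raster ties, we still obtain an error $\Omega(g)$ for the original algorithm (Corollary 1). The matching upper bound holds for the original predicate when $g\le n/\ln^2n$, with any tie-breaking (Theorem 3 and Corollary 2).

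To our knowledge, [1, 3] give the best earlier guarantee in this model, and no sharp bound has been published for the sorted order. The comparison with the optimum in [1] appeals to decision tree pruning [4]. Minimax results such as [5] concern rectangular partitions and other losses. The same sorted order is used in [6], and it is folklore that such methods can leak along a gradual ramp. We find how tall a ramp the noise can build by itself, and show that one ramp can ruin the segmentation. Our thresholds in Section 4 follow the idea of scale-dependent testing [7, 8]. Percolation, used in Section 6, has been applied to detection in noisy images in [9, 10].

Section 2 gives the model and Section 3 the predicates. Section 4 treats ideal orders. Sections 5 and 6 prove the lower and upper bounds for sorting. Section 7 discusses color images and the scope of the results.

## 2. Image Generation Model

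The image is an $N\times N$ grid, with $N$ even and $n=N^2$. We assume $1\le Q<g$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The levels $X_p\in\{1,\dots,g\}$ are independent. Each is a sum of $Q$ independent, positive, discrete variables, whose ranges have lengths $r_1,\dots,r_Q$ with

$$r_1^2+\dots+r_Q^2\le g^2/Q=4\sigma^2.\tag{2}$$

The ranges are left implicit in [1], and (2) is the condition under which Hoeffding's inequality gives the deviations used there. In [3], each summand is bounded by $g/Q$. We call a scene *balanced* if every $r_i\le g/Q$.

Write $\mu_p=\mathbb EX_p$ and $\xi_p=X_p-\mu_p$. Hoeffding's lemma [11] gives

$$\mathbb E e^{\theta\xi_p}\le e^{\theta^2\sigma^2/2}\quad(\theta\in\mathbb R),\qquad\text{and hence }\ \mathbb E|\xi_p|\le\sigma.\tag{3}$$

The *true regions* are the maximal 4-connected sets on which $\mu_p$ is constant. A *flat scene* has one true region. A *step scene of contrast $\Delta$* has two, the upper and lower halves, whose expectations differ by $\Delta$. As in [1], the distributions may vary inside a true region.

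For a region $R$, let $\overline R$ and $\mathbf E(R)$ be the averages of $X_p$ and $\mu_p$ over $R$. Let $R(p)$ be the region containing $p$. The error of [1] is

$$\mathrm{Err}=\frac1n\sum_p|\mu_p-\mathbf E(R(p))|.$$

We use two consequences of the triangle inequality. First, for any numbers $\psi(R)$,

$$n\,\mathrm{Err}\le2\sum_p|\mu_p-\psi(R(p))|.\tag{4}$$

Second, if one region contains $m$ pixels of expectation $\mu$ and $m$ of expectation $\mu+\Delta$, these pixels contribute at least $m\Delta$ to $n\,\mathrm{Err}$.

A segmentation is an *over-merging* if it splits no true region.

A *pair* consists of two 4-adjacent pixels. The algorithm examines each pair once. If its pixels lie in different regions, the predicate decides whether to merge these regions. We consider two kinds of order.

* An order is *ideal* if it is fixed before the noise is drawn, and every pair joining two true regions comes after all pairs inside those two regions.
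* *Fast sorting* examines the pairs $\{p,q\}$ by increasing *key* $|X_p-X_q|$. Ties are broken in *raster order* if pairs with equal keys are taken in the row-by-row order of their upper or left pixel. A stable radix sort of a row-by-row list does this.

## 3. Merging Predicates

Let $b\ge0$ be a nonincreasing function on $\{1,\dots,n\}$, and put $m=\min\{|R|,|R'|\}$. A *threshold predicate with profile $b$* accepts if $|\overline R-\overline{R'}|\le b(m)$ and rejects if $|\overline R-\overline{R'}|>2b(m)$. Between these values it may do anything. The predicate is

* *regular* if $b(4l)\le\frac45b(l)$ whenever $4l\le n$;
* *valid* if, for every flat scene and every fixed order, it returns one region with probability at least $1/2$.

Validity is a weak form of the over-merging property of [1, Theorem 2].

The *original predicate* of [1] accepts exactly when $|\overline R-\overline{R'}|\le b(|R|)+b(|R'|)$, where

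$$b(l)=\sigma\sqrt{\frac2l\Big(\ln\frac2{\delta'}+g\ln(l+1)\Big)},\qquad\delta'=n^{-2}.\tag{5}$$

It is regular because $4l+1\le(l+1)^{5/2}$. To see that it is valid, fix an order and consider the run that accepts every test. That run forms fewer than $2n$ regions, none of which depends on the noise. By (3), each has $|\overline R-\mathbf E(R)|>b(|R|)$ with probability at most $\delta'$. On a flat scene, the actual run therefore coincides with it with probability at least $1-2/n$.

Define the *displacement* of a merge as the sum, over all pixels, of the absolute change in the average of the pixel's region. The next lemma uses the doubling argument familiar from union by size.

**Lemma 1.** *Consider any collection of merges in one run of a regular predicate. In each, designate a smaller region, of size $m$. Suppose that $\kappa_p\ge0$, and that $\kappa_p\ge b(m)$ whenever $p$ lies in a designated region. Then the total displacement is at most $40\sum_p\kappa_p$.*

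*Proof.* One merge has displacement
$$\frac{2|R||R'|}{|R|+|R'|}\,|\overline R-\overline{R'}|\le4m\,b(m).$$
Charge $4b(m)$ to each pixel of the designated region. The successive sizes at which $p$ is charged satisfy $m_{j+1}\ge2m_j$, so $b(m_{j+2})\le\frac45b(m_j)$. Hence $\sum_jb(m_j)\le10\kappa_p$. □

Next we show that a valid predicate must tolerate large differences when one region is small. Put $\mu=\lceil g/2\rceil$.

**Lemma 2.** *For every integer $1\le d\le g/4$, the model contains a pixel distribution on $[\mu-d,\mu+d]$, symmetric about $\mu$, that takes the value $\mu+d$ with probability at least $2^{-1-2d^2/\sigma^2}$.*

We call it a *spike of height $d$*. The spike *fires* when it takes the value $\mu+d$.

*Proof.* Since $d\le g/4\le\sigma^2$, the integer $w=\lfloor\sigma^2/d\rfloor$ is at least $\sigma^2/(2d)$. Write $d$ as a sum of $q=\lceil d/w\rceil$ positive integers $w_i\le w$. We have $d/w\le2d^2/\sigma^2\le Q/2$, so $q\le\min\{Q,1+2d^2/\sigma^2\}$.

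Take $X=\mu+\sum_i\pm w_i$ with independent fair signs. Condition (2) holds because $\sum_i w_i^2\le wd\le\sigma^2$. Since $\mu>d$, the constant $\mu$ can be shared among $Q$ summands so that all are positive. Finally, $\Pr(X=\mu+d)=2^{-q}$. □

**Lemma 3.** *Let $n$ exceed an absolute constant. Let $M\ge1$ and $1\le d\le g/4$ be integers with*

$$M(1+2d^2/\sigma^2)\le\tfrac14\log_2N.\tag{6}$$

*Then every valid threshold predicate has $b(M)\ge2d/5$.*

*Proof.* In the first row, place $\lfloor N/(M+1)\rfloor$ nonadjacent blocks, each of $M$ consecutive spikes of height $d$. All other pixels equal $\mu$. This scene is flat. Examine first the pairs of noiseless pixels, then the pairs inside blocks, then the rest.

Each block fires entirely with probability at least $N^{-1/4}$, so some block does with probability greater than $1/2$. That block becomes a region of size $M$ and average $\mu+d$. Its only neighbour is the region containing all noiseless pixels, whose average always stays within $dN/(n-N)\le d/5$ of $\mu$. If $2b(M)<4d/5$, the block is never merged, contradicting validity. □

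## 4. Ideal Ordering and Analysis

For $0<\delta<1$, let $\mathcal P^\circ$ accept exactly when

$$|\overline R-\overline{R'}|\le b^\circ(m)=2\sigma\sqrt{\frac1m\ln\frac{2n^2}{\delta m^2}}.$$

This predicate is regular and does not use the number of true regions.

**Theorem 1.** *(i) Take any scene with at most $s$ true regions, and any ideal order. With probability at least $1-\delta$, the predicate $\mathcal P^\circ$ returns an over-merging with*

$$\mathrm{Err}\le164\,\sigma\sqrt{s\ln(2s^2/\delta)/n}.$$

*(ii) Let $2\le s\le n$ and $\delta\le1/300$. Consider any procedure that receives the image and an ideal order. Suppose that it returns an over-merging with probability at least $1-\delta$, for every scene with at most $s$ true regions and every ideal order. Then for some such balanced scene and order, with probability at least $1/7$,*

$$\mathrm{Err}\ge c\min\Big\{g,\ \sigma\sqrt{s\ln(s/\delta)/n}\Big\}.$$

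*Proof of (i).* List the merges $(R,R')$ that occur inside true regions when all these tests are accepted. The order is ideal, so the list does not depend on the noise. Any two pixels are brought together at most once, which gives
$$\sum m^2\le\sum|R||R'|\le n^2/2.$$
By (3), a listed test fails with probability at most $2\exp(-mb^\circ(m)^2/4\sigma^2)=\delta m^2/n^2$. With probability at least $1-\delta/2$, none fails, and the result is an over-merging.

Similarly, a true region $O$ has $|\overline O-\mathbf E(O)|>b^\circ(|O|)$ with probability at most $\delta|O|/(2n)$. With probability at least $1-\delta/2$, this happens for no $O$.

On both events, the remaining merges join unions of whole true regions. Apply Lemma 1 to them, with $\kappa_p=b^\circ(|O|)$ for $p\in O$. Then (4), with $\psi(R)=\overline R$, and the Cauchy–Schwarz inequality give

$$n\,\mathrm{Err}\le82\sum_O|O|b^\circ(|O|)\le164\sigma\sqrt{s\sum_O|O|\ln\frac{2n^2}{\delta|O|^2}}.$$

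The entropy bound $\sum_O|O|\ln(n/|O|)\le n\ln s$ finishes the proof. □

*Proof of (ii).* Put $k=\lfloor s/2\rfloor$ and $m=\lfloor n/2k\rfloor\ge n/(4k)$. Cut a Hamiltonian path of the grid into consecutive blocks $A_1,B_1,\dots,A_k,B_k$, each of size $m$ or $m+1$. Examine the pairs inside blocks, then those between each $A_j$ and $B_j$, then the rest. Set

$$w=\Big\lfloor\frac{g-1}Q\Big\rfloor\ge\frac g{4Q},\qquad T=\frac k{16\delta}-1\ge17,\qquad\eta=\min\Big\{\frac14,\sqrt{\frac{\ln T}{22mQ}}\Big\}.$$

Choose $\theta_j\in[1/4,1/2]$ so that the $2k$ numbers $\theta_j,\theta_j+\eta$ are distinct. Draw $\omega\in\{0,1\}^k$ uniformly. Pixels have distribution $1+w\,\mathrm{Bin}(Q,\theta)$, with $\theta=\theta_j$ on $A_j$ and $\theta=\theta_j+\omega_j\eta$ on $B_j$. Each of these scenes is balanced, and our order is ideal for all of them.

Let $L_j$ be the likelihood ratio of $\omega_j=1$ to $\omega_j=0$. Then

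$$\mathbb E[L_j\mid\omega_j=1]=\Big(1+\frac{\eta^2}{\theta_j(1-\theta_j)}\Big)^{Q|B_j|}\le e^{11mQ\eta^2}\le\sqrt T.$$

Markov's inequality gives $\Pr(\omega_j=1,\ L_j>T)\le1/8$.

Call $j$ *split* if $A_j\cup B_j$ is not contained in one output region. Let $H$ count the split indices with $L_j\le T$. Given the image and any randomness of the procedure, the $\omega_j$ are independent. Each of these $H$ indices has $\omega_j=0$ with probability at least $1/(1+T)=16\delta/k$, and in that case a true region has been split. By concavity on $[0,k]$,

$$\delta\ge\mathbb E\big[1-(1-16\delta/k)^H\big]\ge\frac{\mathbb EH}k(1-e^{-16\delta})\ge\frac{8\delta\,\mathbb EH}k.$$

So $\mathbb EH\le k/8$. The number of unsplit indices with $\omega_j=1$ therefore has expectation at least $k/2-k/8-k/8=k/4$. This number is at most $k$, so it is at least $k/8$ with probability at least $1/7$. In that case

$$\mathrm{Err}\ge\frac k8\cdot\frac{m\,wQ\eta}n\ge\frac{g\eta}{128}.$$

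Some fixed $\omega$ attains this probability. Finally, $m\le3n/(2s)$ and $\ln T\ge\frac13\ln(s/\delta)$. □

## 5. Fast Sorting: A Lower Bound

On step scenes, Theorem 1 gives error $O(\sigma/\sqrt n)$ at fixed confidence. This section shows that sorting can lose the boundary altogether.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $g\ge256$, and assume one of the following:*

*(a) $\sigma\ge256\sqrt n$, and ties are broken in any way;*

*(b) ties are broken in raster order.*

*Let $\Delta$ be an integer with $1\le\Delta\le\min\{g/64,c_0\Delta^*\}$. Then there is a step scene of contrast $\Delta$, with symmetric noise, on which fast sorting with any valid threshold predicate returns a region containing at least two thirds of each half, with probability at least $1-\exp(-n^{1/8}/3)$. On that event, $\mathrm{Err}\ge\Delta/3$.*

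The scene has two features. Rare noise builds a gradual ramp across the boundary. The lower half remains in small pieces until the upper region, entering along that ramp, reaches them one at a time.

**The scene.** Fix an integer $a\ge2$ and put $k=\lceil\Delta/(a-1)\rceil$. Assume $k<N/2$. Let $\rho=1$ in case (a) and $\rho=0$ in case (b).

Index the lower half by $(i,x)$. The row $i=1,\dots,N/2$ is counted downward from the boundary, and $x=1,\dots,N$ is the column.

* If $i+x$ is even, the pixel equals $\mu+\Delta$.
* If $i+x$ is odd, the pixel is *active*. It equals $\mu+\Delta\pm\big(a+\rho(2i+x)\big)$, with a fair sign.

Every pair inside the lower half has exactly one active pixel $(i,x)$. Its key is therefore $a+\rho(2i+x)$, whatever the signs.

For odd $x$, call $(1,x)$ a *foot*, and call the $k$ pixels directly above it its *ladder*. The $j$th pixel from the top of a ladder is a spike of height $\min\{j(a-1),\Delta\}$. All other upper pixels equal $\mu$ and form the *background*, which is connected. A ladder is *complete* if all its spikes fire.

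**Lemma 4.** *Suppose that any two levels in the image differ by at most $b(k+3)$, and that the ladder in column $x_0$ is complete. Then one output region contains the background and all $(i,x)$ with $x_0+i\le x<N$.*

*Proof.* By assumption, every test in which one region has at most $k+3$ pixels is accepted.

Tests of key $0$ compare regions with the same constant level, so they are accepted too. After them the background lies in one region. We call this region $V$ as it grows.

No pair inside the lower half has a key below $a$. While the positive keys below $a$ are examined, each region other than $V$ is thus a single lower pixel, or lies within one ladder and its foot. All these tests are accepted. The complete ladder joins the background to $(1,x_0)$ by keys of at most $a-1$. Hence $(1,x_0)\in V$ before any pair inside the lower half is examined.

*Case $\rho=1$.* We claim that each active pixel $(i,x)$ with $x\ge x_0+i$ belongs to $V$, together with its neighbours, once all pairs of key $a+2i+x$ have been examined. We use induction on $2i+x$.

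If $i=1$, its upper neighbour is in the background. Its left neighbour is $(1,x_0)$, or is in $V$ by the claim for $(1,x-2)$. If $i\ge2$, its left and upper neighbours are in $V$ by the claim for $(i-1,x-1)$. Its right neighbour, if there is one, is in $V$ by the claim for $(i-1,x+1)$.

Let $\Gamma$ consist of $(i,x)$, its lower neighbour and, when $i=1$, the foot on its right with that foot's ladder. Omit pixels outside the image. Then $|\Gamma|\le k+3$. The other lower-half pairs at the lower neighbour and at this foot have strictly larger keys. So every pair that leaves $\Gamma$ and has key at most $a+2i+x$ leads to $V$.

At this stage, any region other than $V$ that meets $\Gamma$ is therefore contained in $\Gamma$. All lower-half tests at $(i,x)$ are accepted, whatever their order, and the claim follows. Each inactive pixel with $x_0+i\le x<N$ is the left neighbour of a pixel covered by the claim.

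*Case $\rho=0$.* All lower-half pairs have key $a$ and are examined in raster order. Let $x>x_0$. When $\{(1,x-1),(1,x)\}$ is examined, the pairs to the right of and below $(1,x)$ have not been examined. The region of $(1,x)$ is then $V$, or has at most $k+1$ pixels. By induction, $(1,x)\in V$ for all $x\ge x_0$.

For $i\ge2$, the first pair examined at $(i,x)$ is the one above it. The pixel is still a singleton, so it joins the region above. Thus $V$ contains the lower part of every column $x\ge x_0$. □

*Proof of Theorem 2.* Put $\alpha=\lfloor\min\{\sigma,g/64\}\rfloor$ and $a=\lfloor\alpha/2\rfloor$. Since $\sqrt g/2\le\sigma\le g/2$, we have $\alpha\ge\max\{4,\sigma/64\}$ and $a-1\ge\alpha/5$. Hence $k\le1+320\Delta/\sigma$.

In case (a), $\alpha\ge4N$. In both cases, then, the active pixels have amplitude at most $\alpha\le\sigma$, and satisfy (2) with one random summand. All levels lie within $A=\Delta+\alpha\le g/32$ of $\mu$.

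Take $M=k+3$ and $d=5A\le g/4$. Then

$$M(1+2d^2/\sigma^2)\le C(1+\Delta/\sigma)^3\le C(1+c_0^3\ln n).$$

So (6) holds if $c_0$ is small and $n_0$ is large. In particular, $k=O(\ln N)$. Lemma 3 gives $b(k+3)\ge2A$, which is the first hypothesis of Lemma 4.

By (6) and Lemma 2, each ladder is complete with probability at least $N^{-1/4}$, independently of the others. A complete ladder with $x_0\le\sqrt N$ therefore exists with probability at least $1-\exp(-N^{1/4}/3)$. Lemma 4 then gives a region with at least $n/2-kN$ upper pixels and $3n/8-O(N^{3/2})$ lower pixels. Both numbers are at least $n/3$ for large $n$. □

The construction also works for balanced scenes with fixed parameters, including the values $g=256$, $Q=32$.

**Corollary 1.** *Fix $g\ge\max\{256,4Q\}$. There are balanced step scenes on which fast sorting, with the original predicate and raster ties, has $\mathrm{Err}\ge\lfloor g/4\rfloor/3$ with probability tending to $1$ as $n\to\infty$.*

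*Proof.* Take $\Delta=\lfloor g/4\rfloor$, $a=2$ and $\rho=0$. Build the spikes as in Lemma 2, but with $w=\lfloor g/2Q\rfloor\ge g/(4Q)$. At most $Q$ signs are needed, and every summand has range at most $g/Q$. Each ladder is complete with probability at least $2^{-Q\Delta}$, a constant. By (5), $b(k+3)\to\infty$. Apply Lemma 4 as above. □

## 6. Fast Sorting: A Matching Upper Bound

The exponent $1/3$ arose because a ladder needs about $\Delta/\sigma$ pixels, each of probability $\exp(-O(\Delta^2/\sigma^2))$. We now show that no choice of noise forces an error of larger order. The theorem also covers scenes other than steps. Put $h=\lceil\ln n\rceil$.

**Theorem 3.** *Suppose that distinct expectations in the scene differ by at least $D>0$ and at most $\Delta\ge D$. Suppose that all but a fraction $\varphi$ of the pixels are covered by disjoint $r\times r$ squares, with $r\ge h$, each inside one true region. Put*

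$$t=\min\Big\{\frac D{12},\ \frac{D^3}{576\,\sigma^2\ln n}\Big\},\qquad b_0=b\big(r\lfloor r/h\rfloor\big).$$

*Then fast sorting, with any regular threshold predicate and any tie-breaking, satisfies*

$$\mathbb E\,\mathrm{Err}\le C\Big(\sigma+b_0+\Delta\big(e^{-t^2/2\sigma^2}+\varphi+h/r\big)\Big).$$

Since $\mathrm{Err}\le\Delta$, we may assume $t\ge4\sigma$. *Phase 1* examines the pairs with key at most $2t$, and *Phase 2* examines the others. Let $G$ be the graph formed by the Phase 1 pairs.

The regions now depend on the noise, so we need a bound that is uniform over connected sets. At most $64^j$ 8-connected sets of size $j$ contain a given pixel, as one sees by walking around a spanning tree. Put $\varepsilon(\lambda)=128e^{-\lambda^2/2\sigma^2}$. By (3) and a union bound over sets and signs,

$$\Pr\Big(\exists\text{ 8-connected }S\ni p:\ |S|=j,\ \sum_{q\in S}|\xi_q|>\lambda j\Big)\le\varepsilon(\lambda)^j.\tag{7}$$

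For $\lambda\ge4\sigma$, we have $\varepsilon(\lambda)\le e^{-3}$.

**Lemma 5.** *There is an event $\mathcal G$, of probability at least $1-1/n$, on which each component of $G$ admits a number $\nu$ with $|X_p-\nu|\le2|\xi_p|$ for all its pixels.*

*Proof.* Consider the gaps between consecutive expectations of the scene. Let $\mathcal G$ be the event that no component has levels on both sides of the open middle third of a gap.

If $\mathcal G$ fails, a simple path of $G$ crosses such a middle third. It then has at least $D/(6t)-1\ge D/(12t)$ consecutive pixels with levels inside that third. Each has $|\xi_p|>D/3$. Since $D\ge48\sigma$, we have $\varepsilon(D/3)\le e^{-D^2/24\sigma^2}$. By (7),
$$\Pr(\mathcal G^c)\le n\exp\big(-D^3/(288\sigma^2t)\big)\le1/n.$$

Now fix a component, on $\mathcal G$. For an expectation $\nu$, let $\gamma_+$ and $\gamma_-$ be the gaps above and below it, taken infinite at the extremes. Choose the smallest $\nu$ for which all levels of the component are below $\nu+2\gamma_+/3$. By minimality and $\mathcal G$, all are above $\nu-2\gamma_-/3$. A level in this interval is at most twice as far from $\nu$ as from any other expectation. □

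Let $R_1(p)$ be the region of $p$ after Phase 1, and put $\beta_p=b(|R_1(p)|)$. The next lemma says that most pixels are by then in regions with small thresholds.

**Lemma 6.** *For $4\sigma\le\lambda\le t$,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{p:\beta_p>\max\{4\lambda,b_0\}\}\big]\le n\big(4\varepsilon(\lambda)+4h/r+\varphi\big).$$

*Proof.* We use two standard planar facts [12, 13]. First, for any set $Z$, a rectangle has a left–right 4-path avoiding $Z$ or a top–bottom 8-path in $Z$. Second, the exterior vertex boundary of a finite 4-connected subset of $\mathbb Z^2$ is 8-connected.

Let $Z$ be the union of all regions present at some time in Phase 1, singletons included, on which the average of $|\xi_p|$ exceeds $\lambda$. Any two such regions are nested or disjoint. Each 8-component of $Z$ is therefore a disjoint union of them, and also has average above $\lambda$.

Write $\varepsilon=\varepsilon(\lambda)$. By (7), the probability that some 8-component of $Z$ has at least $h$ pixels is at most $2n\varepsilon^h\le2\varepsilon$. That event contributes at most $2n\varepsilon$ to the expectation. Suppose that it does not occur.

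Fix one of the squares. Every strip of $h$ consecutive rows has a left–right crossing that avoids $Z$, and likewise for columns. Horizontal and vertical crossings meet, so all of them lie in one 4-component $K$ of the square minus $Z$. Disjoint strips give $|K|\ge r\lfloor r/h\rfloor$. Every other 4-component spans fewer than $h$ rows and fewer than $h$ columns, since otherwise it would meet a crossing.

By the second planar fact, each pixel of the square outside $K$ lies in its $h$ outermost rows or columns, or in the bounding box of an 8-component of $Z$. Over all squares, there are at most $4nh/r$ pixels of the first kind. A component of size $j$ has a bounding box of area at most $j^2$. By (7), the expected number of pixels of the second kind is at most $n\sum_{j\ge1} j\varepsilon^j\le2n\varepsilon$.

It remains to bound $\beta_p$ for $p\in K$, on $\mathcal G$. If $K\subseteq R_1(p)$, then $\beta_p\le b_0$. Otherwise some pair inside $K$ has exactly one pixel in $R_1(p)$. Its key is at most $2\lambda\le2t$, so it was examined in Phase 1, and the test was rejected.

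The two regions $R,R'$ of that test lie in one component of $G$. Each contains a pixel outside $Z$, so the average of $|\xi|$ on each is at most $\lambda$. Lemma 5 gives $|\overline R-\overline{R'}|\le4\lambda$. One of the two regions is contained in $R_1(p)$, so rejection implies $\beta_p\le b(\min\{|R|,|R'|\})<4\lambda$. □

Put $\Lambda=\max\{4t,b_0\}$ and $U=\{p:\beta_p>\Lambda\}$. The set $U$ is a union of regions present at the end of Phase 1.

**Lemma 7.** *On $\mathcal G$,*

$$n\,\mathrm{Err}\le C\Big(\sum_p|\xi_p|+\Delta|U|+\sum_p\min\{\beta_p,\Lambda\}\Big).$$

*Proof.* Let $\psi(R)$ be the point of $[\min_p\mu_p,\max_p\mu_p]$ nearest to $\overline R$. We follow the quantity

$$\Psi=\sum_{p\notin U}|\mu_p-\psi(R(p))|$$

through Phase 2. At its start, $|\mu_p-\psi(R)|\le|\xi_p|+|X_p-\nu|+|\nu-\overline R|$. Lemma 5 gives $\Psi\le5\sum_p|\xi_p|$. There are three kinds of merge.

*Both regions lie in $U$.* Then $\Psi$ does not change.

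*A region $S\subseteq U$ joins a region $R\not\subseteq U$.* We have

$$|\psi(R\cup S)-\psi(R)|\le\frac{|S|}{|R|+|S|}\,|\overline S-\psi(R)|.$$

If $\overline R=\psi(R)$, this holds because projection on an interval is 1-Lipschitz. If $\overline R$ lies beyond an endpoint, replacing it by that endpoint can only increase the left side. So $\Psi$ grows by at most $|S||\overline S-\psi(R)|\le\sum_{p\in S}(\Delta+|\xi_p|)$. Each pixel of $U$ belongs to such an $S$ at most once.

*Neither region lies in $U$.* Then $\Psi$ grows by at most the displacement. If $p$ is in the smaller region, that region contains $R_1(p)$ and a Phase 1 region outside $U$. Thus $b(m)\le\min\{\beta_p,\Lambda\}$. By Lemma 1, these merges add at most $40\sum_p\min\{\beta_p,\Lambda\}$ in total.

At the end, (4) gives $n\,\mathrm{Err}\le2\Psi+2\Delta|U|$. □

*Proof of Theorem 3.* Lemma 6 with $\lambda=t$ bounds $\mathbb E[\mathbf 1_{\mathcal G}|U|]$. Next,
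$$\sum_p\min\{\beta_p,\Lambda\}=\int_0^\Lambda\#\{p:\beta_p>y\}\,dy.$$
Bound the integrand by $n$ for $y\le\max\{16\sigma,b_0\}$, and apply Lemma 6 with $\lambda=y/4$ above that value. On $\mathcal G$, the expected integral is at most $Cn\big(\sigma+b_0+t(\varphi+h/r)\big)$. Substitute these bounds in Lemma 7, using $t\le\Delta$ and (3). The complement of $\mathcal G$ contributes at most $\Delta/n\le\Delta h/r$. □

**Corollary 2.** *Run fast sorting with the original predicate. Let $n$ exceed an absolute constant, and let $256\le g\le n/\ln^2n$. For any tie-breaking, every step scene of contrast $\Delta$ satisfies*

$$\mathbb E\,\mathrm{Err}\le C\sigma+C\Delta\exp\big(-c(\Delta/\Delta^*)^6\big).\tag{8}$$

*If (a) or (b) of Theorem 2 holds, then*

$$\sup_{\text{step scenes}}\mathbb E\,\mathrm{Err}=\Theta\Big(\min\big\{g,\ \sigma(\ln n)^{1/3}\big\}\Big).$$

*Proof.* Apply Theorem 3 with $D=\Delta$, $r=N/2$ and $\varphi=0$. Since $r\lfloor r/h\rfloor\ge n/(8h)$, formula (5) gives $b_0^2\le C\sigma^2g\ln^2n/n\le C\sigma^2$. Also $\Delta h/r\le4\sigma\sqrt Q\,h/N\le C\sigma$, and $\Delta e^{-\Delta^2/288\sigma^2}\le C\sigma$. This proves (8).

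The right side of (8) is $O(\Delta^*)$, uniformly in $\Delta$, and $\mathrm{Err}\le g$ always. For the lower bound, apply Theorem 2 with $\Delta=\lfloor\min\{g/64,c_0\Delta^*\}\rfloor$. □

Under these hypotheses, $\Delta^*$ is the critical order of the contrast. For $\Delta\le\min\{g/64,c_0\Delta^*\}$, the error can be a third of the contrast. When $\Delta/\Delta^*\to\infty$, the expected error is $o(\Delta)$ for every noise in the model. By comparison, a union bound needs a contrast of order $\sigma\sqrt{\ln n}$ to ensure that sorting examines all interior pairs first.

## 7. Color Images and Scope

The lower bounds carry over to the RGB algorithm of [1]. Put the scene in one channel and keep the other two constant. The maximal channel difference is then our key, and the constant channels pass every test.

The results on sorting are asymptotic, and the constants are large. They do not predict failure on photographs of ordinary size. They show that independence and homogeneous expectations do not suffice to transfer (1) to the sorted order, whichever valid threshold predicate is used.

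Our lower bound for sorting does not cover identically distributed noise, random tie-breaking with coarse quantization, or the locally averaged keys of [1, Section 6.3]. For balanced scenes we determine the order of the worst-case error only when $g$ and $Q$ are fixed. Finally, we do not prove that the term $C\sigma$ in (8) is necessary.
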